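# Suboptimality Bounds Without Service Rates: The Memory Needed to Control a Multiclass Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a discrete-time single-server queue with $N$ job classes, geometric service times and load $\rho<1$, under preemptive non-idling control. The optimal policy depends on the service rates. We ask how close to it a controller can come if it is given no rates and has only finitely many memory states.

Fix service rates in $(0,1)$ and keep the arrival rates bounded away from zero, so that the optimal average queue length is of order $1/(1-\rho)$. We construct a static state-feedback policy, depending only on $N$, whose average queue length exceeds the optimum by $O(1)$. With $(N-1)!$ memory states the excess falls to $O(1-\rho)$. For two classes, this requires no memory at all.

When the service rates are distinct, both bounds have the best possible order in the worst case over labelings of the classes. With fewer than $(N-1)!$ states the excess does not vanish as $\rho\to1$, and no fixed finite-memory policy makes it $o(1-\rho)$.

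## 1 Introduction

In a multiclass queue, the average number of jobs is minimized by giving priority to faster classes. Cogill and Lall [6] observe that this policy cannot be implemented without knowledge of the service rates $\sigma_i$. They show that every non-idling state-feedback policy is within a factor $\max_i\sigma_i/\min_i\sigma_i$ of optimal.

That bound covers the worst policy one might pick without knowing the rates. This paper asks about the best one. Can a single function of the queue lengths be nearly optimal whichever class turns out to be slow?

There is reason to expect not. A state-feedback policy keeps no record of service times, so it has nothing from which to estimate a rate. For two classes with different rates, every monotone switching curve loses a constant factor in heavy traffic under one of the two labelings (Proposition 8).

Nevertheless, such a function exists. The queue lengths can both carry out a comparison of service rates and store its outcome. What they can store at vanishing cost is the identity of the slowest class. The order of the other $N-1$ classes must be kept by the controller.

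For fixed, distinct service rates in $(0,1)$ and arrival rates bounded away from zero, Theorems 1 and 7 give the following classification of non-idling policies. The gap is the worst over labelings of the classes, as $\rho\to1$.

| Memory states | Best achievable order of $J(\mu)-J_{\rm opt}$ |
|---|---|
| $1\le M<(N-1)!$ | $1$ |
| $(N-1)!\le M<\infty$ | $1-\rho$ |

Thus a vanishing gap needs no memory with two classes, and exactly one bit with three. Our constants depend on the service rates and are very large. The policies show what is possible and are not proposed for practical use.

### 1.1 Prior Work

Optimality of the $c\mu$ rule in discrete time is proved in [2, 4]. Lemma 3 below is a form of the classical conservation laws [5], derived by the quadratic drift method of [3, 11, 6]. Queue-length policies that are asymptotically optimal in heavy traffic include the generalized $c\mu$ rule [14] and the generalized MaxWeight policies of [12]. Both use the service rates.

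The closest work on unknown rates is that of Krishnasamy, Arapostathis, Johari and Shakkottai [10]. They show that the $c\mu$ rule with empirical rates has regret bounded in the time horizon, and hence optimal average cost. Their controller keeps unbounded counters, and Theorem 7 shows that exact optimality is impossible with finite memory. The memory needed for stable dispatching to servers of unknown speeds is studied in [8]. We know of no earlier rate-free state-feedback policy that is asymptotically optimal for average queue length in our model.

Three earlier ideas enter our construction. Atar and Cohen [1] show that serving the shortest queue confines the heavy-traffic limit to the coordinate axes, with an axis chosen at random in each excursion. We use the axes as stable states in the same way, and add a mechanism that selects the correct one. Hellman and Cover [9, 7] developed finite-memory tests that change state on rare events, and Theorem 7(a) is a likelihood-ratio argument of their kind. The idea that a memoryless controller can store information in its environment appears in [13].

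### 1.2 Preliminaries

We use the model of [6] with $N\ge2$ classes. In each slot at most one job arrives, and it has class $i$ with probability $\lambda_i$. If the system is nonempty, the controller chooses a nonempty class $U_t$, and one job of that class departs with probability $\sigma_{U_t}$. Given this choice, the arrival and the service outcome are independent of each other and of the past. All policies are therefore non-idling and may preempt. The queue lengths satisfy $X_{t+1}=X_t+A_t-D_t$.

Write $\rho_i=\lambda_i/\sigma_i$ and $\rho=\sum_i\rho_i$. We assume throughout that
$$0<\sigma_i<1,\qquad \lambda_i\ge\eta>0,\qquad \epsilon:=1-\rho>0. \tag{1}$$
The letters $C$ and $c$ denote positive constants that depend only on $N$, $\sigma$ and $\eta$. They may change from line to line.

A *policy with $M$ memory states* has a memory $\omega_t$ taking $M$ values. It chooses $U_t$ from $(X_t,\omega_t)$, and $\omega_{t+1}$ from $(X_t,\omega_t,U_t,A_t,D_t)$, by time-invariant and possibly randomized rules. Deterministic policies with $M=1$ are the *static state-feedback* policies of [6]. By a *state* we mean a pair $(x,\omega)$.

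Let $|x|=\sum_i x_i$. Starting from $X_0=0$ and a fixed $\omega_0$, define
$$J(\mu)=\limsup_{t\to\infty}\frac1t\sum_{r=0}^{t-1}E|X_r|.$$
Let $J_{\rm opt}$ be the cost of always serving a fastest nonempty class.

For a set $I$ of classes, let $W^I=\sum_{i\in I}x_i/\sigma_i$. The *workload* $W$ is this sum over all classes. With $d=1/\min_i\sigma_i$, we have $|x|\le W\le d|x|$.

## 2 Upper Bounds on the Suboptimality Gap

The following theorem is the main result of the paper. It allows equal service rates.

**Theorem 1.** *For each $N\ge2$ there are deterministic policies $\mu_0$ and $\mu_1$, depending only on $N$, such that $\mu_0$ is a static state-feedback policy, $\mu_1$ has $(N-1)!$ memory states, and*
$$J(\mu_0)-J_{\rm opt}\le C,\qquad J(\mu_1)-J_{\rm opt}\le C(1-\rho)$$
*for all rates satisfying (1). Consequently,*
$$\frac{J(\mu_0)}{J_{\rm opt}}\le1+C(1-\rho),\qquad \frac{J(\mu_1)}{J_{\rm opt}}\le1+C(1-\rho)^2 .$$

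We first record two standard lemmas that hold for every finite-memory policy. We then define $\mu_0$ and $\mu_1$ and analyze them together.

### 2.1 Queues Under Arbitrary Control

**Lemma 2.** *Under any finite-memory policy the following hold.*

*(a) The time-averaged law of the state converges to a stationary law $\pi$, and $J(\mu)=E_\pi|X|$. Under $\pi$, the system is empty with probability $\epsilon$, class $i$ is served with probability $\rho_i$, and $E_\pi e^{c\epsilon W}\le C$. From any state, $W$ gains $b$ before the system empties with probability at most $e^{-c\epsilon b}$.*

*(b) Let $b\ge1$. From any state, the expected number of slots with $W\le b$ before the system empties is at most $Cb^2$. Also $\pi(W\le b)\le Cb\epsilon$.*

*(c) For $a\ge0$, we have $\pi(W=a)\le C\epsilon$ and $\pi(|W-a|\le d)\ge c\epsilon\,\pi(W>a+d)$.*

*(d) Let $a,b\ge1$, $W_0>a+b$ and $\epsilon(a+b)^2\le c$. Then $W$ leaves $(W_0-a,W_0+b)$ through either prescribed end with probability at least $c/(a+b)$. For integer $r$, the exit takes more than $rC(a+b)^2$ slots with probability at most $2^{-r}$.*

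**Proof.** Increments of $W$ are bounded by $d$, and are at least $1$ with probability at least $c$. Their mean is $-\epsilon$ when $x\ne0$ and $\rho$ when $x=0$.

(a) Let $V=e^{\alpha W}$ with $\alpha=c\epsilon$ and $c$ small. The drift of $V$ is at most $-\alpha\epsilon V/2$ when $x\ne0$, and at most $C\alpha$ on the finite set of states with $x=0$. This gives the hitting bound, the convergence and uniform integrability. Flow balance gives the two probabilities. Averaging the drift of $V$ under $\pi$ then gives $E_\pi V\le C$.

(b) Let $b'=b+d$. Put $\phi(w)=w(2b'-w)$ for $w\le b'$, and $\phi(w)=b'^2$ otherwise. The drift of $\phi(W)$ is at most $-c$ when $0<W\le b$, at most $0$ when $W>b$, and at most $Cb$ when $W=0$. Both claims follow.

(c) The drift of $(W-a)_+$ has mean zero under $\pi$. It is at least $c$ when $W=a$ and at least $-\epsilon$ everywhere, which gives the first claim. It equals $-\epsilon$ above $a+d$, vanishes below $a-d$, and is at most $d$ in between, which gives the second.

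(d) Inside the interval, $(W-W_0)^2$ has drift at least $c$. So the mean exit time from any point is at most $C(a+b)^2$, and iterating Markov's inequality gives the tail bound. By optional stopping, the mean displacement at exit lies in $[-1/2,0]$. Since $a,b\ge1$, each end has probability at least $1/(2(a+b+d))$. ∎

Call a slot a *mistake* if a class is served while a strictly faster class is nonempty.

**Lemma 3.** *We have $c/\epsilon\le J_{\rm opt}\le C/\epsilon$. There is a function $g\ge0$ such that every finite-memory policy satisfies*
$$J(\mu)-J_{\rm opt}=E_\pi\, g(X,U).$$
*It is at least $c$ on mistakes and zero otherwise. It is at most $C$ times the number of jobs outside the slowest classes.*

**Proof.** Let $\rho_I=\sum_{i\in I}\rho_i$. Setting the stationary drift of $(W^I)^2$ to zero gives
$$(1-\rho_I)\,E_\pi W^I=\sum_{i\in I}\frac{\lambda_i}{\sigma_i^2}-\rho_I^2+E_\pi\big[W^I;\,U\notin I\big]. \tag{2}$$
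When $I$ contains all classes, the right side lies between $c$ and $C$. This gives the bounds on $J_{\rm opt}$.

Number the classes so that $\sigma_1\ge\dots\ge\sigma_N$, and put $\sigma_{N+1}=0$ and $[r]=\{1,\dots,r\}$. Then $|x|=\sum_r(\sigma_r-\sigma_{r+1})W^{[r]}$. By (2), $J(\mu)$ is a policy-independent quantity plus the mean of
$$g(x,u)=\sum_{r<u}\frac{\sigma_r-\sigma_{r+1}}{1-\rho_{[r]}}\,W^{[r]}(x),$$
where $g=0$ if $x=0$. The denominators lie in $[\eta,1]$, so $g$ has the stated properties. In particular, it vanishes under the optimal policy. ∎

### 2.2 The Policies

Let $s=s(x)$ be the longest queue, with ties broken by index. The memory $\omega$ is a permutation of $\{1,\dots,N-1\}$. Through the increasing bijection, we read it as an ordering of the classes other than $s$.

In each state the policy specifies an order and serves the first nonempty class in it. The *default order* is $\omega$ followed by $s$. It is used, with the memory unchanged, except as described below. In an order, "rest" stands for the unnamed classes, arranged according to $\omega$.

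Let $R_k=2^{k^2}$. *Shell $k$* is the set $R_k\le|x|<R_{k+1}$. For $k\ge1$ its parameters are
$$m=m_k=2^kR_k,\qquad h=k^5,\qquad L=k^7,\qquad \theta=1+1/k .$$
The type of shell $k$ is determined by $k$ modulo $2N-1$.

**Plain shell** ($k\equiv0$). The default order is always used.

**Transfer gate for class $j$** ($k\equiv j$, where $1\le j\le N$). This applies to states with $s\ne j$. Put $v=x_s+\theta x_j$ and define three regions.

- The *box* is $\{x_j\ge k,\ |v-m|\le k^8\}$.
- The *pocket* is the part of the box where $x_j<L$ and $v<m$.
- The *outlet* is $\{x_j\ge L+h\}\cup\{x_j\ge h,\ v\ge m+h\}$.

In the pocket and the outlet, the order is (rest, $s$, $j$). Elsewhere in the box it is (rest, $j$, $s$).

**Swap gate at position $p$** ($k\equiv N+p$, where $1\le p\le N-2$). Let $j$ and $i$ be the classes in positions $p$ and $p+1$ of $\omega$.

- A state is *loading* if $k\le x_j<L$ and $m-k^8\le x_s<m$. The order is then (rest, $s$, $j$).
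- A state is *converting* if $x_j\ge h$ and $m\le x_s\le m+h$. If $x_s>m$, class $s$ is served. If $x_s=m$, the order is (rest, $j$, $i$, $s$).
- In a converting state with $x_i\ge\theta L$, the positions of $i$ and $j$ in $\omega$ are exchanged. We call this a *swap*.

This defines $\mu_1$. The policy $\mu_0$ is obtained by making all swap shells plain, so that $\omega$ is constant. For $N=2$ the two policies coincide.

States that lie in a box or an outlet, or that are loading or converting, are called *special*. A special state in shell $k$ has at least $k$ jobs outside the longest queue.

The motivation is as follows. Over short periods the workload barely changes, so the controller can only trade jobs of one class for jobs of another, in the ratio of their service rates. The pocket collects $L$ jobs of class $j$. It is separated from the outlet by a band in which $j$ is served ahead of $s$, and $v$ drifts upward through this band only if $j$ is slower than $s$. A swap gate trades $L$ jobs of class $j$ for jobs of class $i$ and checks whether their number has grown.

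Starting either test has probability $e^{-\Theta(k)}$. This is small enough to make testing cheap. It is still far larger than $1/m$, and a workload path that gets past the gate typically visits it about $m$ times.

### 2.3 Excursions From an Axis

Call $k$ *admissible* if $k\ge k_0$ and $\epsilon\le R_k^{-1/3}$. Here $k_0$ is a sufficiently large constant depending on $N,\sigma,\eta$. Put $T=R_k^4$ and
$$\xi^i_t=X^i_{t+1}-X^i_t-\lambda_i+\sigma_i\mathbf 1\{i\text{ is served in slot }t\}.$$
Let $\mathcal E_k$ be the event that both of the following hold.

(i) For all $i$ and all $0\le a<b\le T$, we have $\big|\sum_{t=a}^{b-1}\xi_t^i\big|\le k^{3/2}\sqrt{b-a}$.

(ii) For every $a\le T$ with $W_a\ge k^{10}$, some $b\in[a,a+k^{22}]$ has $|W_b-W_a|\ge k^9$.

For admissible $k$, Azuma's inequality, Lemma 2(d) and a union bound give $\Pr(\mathcal E_k^c)\le Ce^{-ck^3}$ from every initial state.

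Suppose $\mathcal E_k$ holds, and let $[a,b)\subset[0,T]$ be an interval in which the system is nonempty. If a linear function $F(x)$ with coefficients bounded by $C$ has drift at most $-\gamma<0$ in each slot, then (i) gives
$$F_b\le F_a-\gamma(b-a)/2+Ck^3/\gamma. \tag{3}$$
In particular, if only classes in a proper subset $I$ are served, then
$$W^I_b\le W^I_a-c(b-a)+Ck^3. \tag{4}$$
If class $i$ is not served, then $x_i$ never decreases and
$$X^i_b\ge X^i_a+c(b-a)-Ck^3. \tag{5}$$
Finally, (i) gives
$$|W_b-W_a|\le\epsilon(b-a)+Ck^{3/2}\sqrt{b-a}. \tag{6}$$
The right side of (6) is at most $Ck^{11/2}$ over $k^8$ slots, and is $o(m)$ over $O(m)$ slots.

An *axis state* has the form $(ne_s,\omega)$ with $n\ge1$. An *excursion* runs from an axis state until the first later time $\tau$ at which at most one queue is nonempty. Let $\zeta$ be the first time the state is special or the longest queue is no longer $s$.

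From time $1$ until $\min(\tau,\zeta)$, class $s$ is not served, so $Z=W-x_s/\sigma_s$ has drift at most $-\eta$. By Azuma's inequality, from every axis state,
$$\Pr\{\min(\tau,\zeta)\ge r\}\le Ce^{-cr}. \tag{7}$$

An *inversion* of $\omega$ is a pair in which a class precedes a strictly faster one. The *rank* of an axis state is
$$N^2\cdot\#\{i:\sigma_i<\sigma_s\}+\#\{\text{inversions of }\omega\},$$
where the second term is omitted for $\mu_0$. Ranks are smaller than $N^3$. In a shell with a transfer gate for $j\ne s$, a *launch* occurs when $x_j$ reaches $L+h$.

The first lemma shows that, on $\mathcal E_k$, a gate never makes a wrong decision.

**Lemma 4.** *Let $k$ be admissible. On $\mathcal E_k$, every excursion that starts by time $T/2$ from a state $(ne_s,\omega)$ in shell $k$ is of one of two kinds.*

- *A* neutral *excursion has no launch or swap, lasts at most $k^{23}$ slots, and ends on axis $s$.*
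- *An* improving *excursion has a launch or a swap, keeps $W$ in $[m/2,Cm]$, and ends at a lower rank.*

*If $|n-m|>2k^8$, the excursion is neutral and meets no special state.*

**Proof.** Take the starting time to be $0$. Suppose first that $|n-m|>2k^8$, or the shell is plain, or it has a transfer gate for $s$ itself. In the first $k^4$ slots at most $k^4<(k-1)^5$ jobs lie outside queue $s$, and no special state of this or a neighboring shell can be reached. By (4), $\tau\le Ck^3$.

In the remaining cases, the state stays in shell $k$, with $s$ longest, for the first $k^{23}$ slots. We use two observations. First, if $a$ is the last slot before $t$ in which $s$ is served, then (4) gives
$$Z_t\le Z_a+Ck^3. \tag{8}$$
Second, by (ii) and (6) there is an interval $\mathcal I$ of $k^8$ slots, starting by time $k^{22}$, throughout which $|\sigma_sW-m|\ge ck^9$. At times in $\mathcal I$ with $Z\le CL$, both $x_s$ and $v$ are farther than $k^8$ from $m$.

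*Transfer gate.* Class $s$ is served only when all classes other than $s$ and $j$ are empty. So (8) gives $Z\le CL$ until a launch.

We claim that the excursion ends or launches by the end of $\mathcal I$. Otherwise the state is outside the box throughout $\mathcal I$. If it meets the outlet in the first half of $\mathcal I$, then $v>m+k^8$ for the rest of $\mathcal I$. The state then stays in the outlet, and (5) forces a launch within $CL$ slots. If it does not, the default order is used in the first half, and (4) ends the excursion within $CL$ slots. This proves the claim.

Next we show that the outlet is not reached if $\sigma_j\ge\sigma_s$. Suppose it is first reached at time $b$, and let $a$ be the last earlier slot in which $s$ is served. At time $a$ only $s$ and $j$ are present, and either $x_j=0$ or the state is in the pocket. By (8),
$$X_b^j\le\sigma_jZ_b\le X_a^j+Ck^3 .$$
If $X^j_a=0$, this is less than $h$, a contradiction. So the state at time $a$ is in the pocket, and $X^j_b<L+h$.

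Consider $F=x_s+\theta\sigma_jZ$. We have $F\ge v$, with equality at time $a$. While $s$ is not served, the drift of $F$ is
$$\lambda_s+\theta\sigma_j(\rho-\rho_s-1)\le\lambda_s-\theta\sigma_j\rho_s\le-\lambda_s/k .$$
By (3), $v_b\le v_a+Ck^4<m+h$. So the state at time $b$ is not in the outlet, again a contradiction.

A launch therefore implies $\sigma_j<\sigma_s$. After it, $j$ is last in the order as long as the state is in shell $k$, whichever queue is longest. By (4) and (6), axis $j$ is reached within $Cm$ slots. During this time $W=m/\sigma_s+o(m)$, so the state does remain in shell $k$. The rank has decreased.

*Swap gate.* Let $j,i$ refer to the initial memory, and let $a$ be the first time $t\ge1$ with $x_s\ge m$. Before $\min(a,\tau)$ there is no swap, and $s$ is served only when $x_j<L$ and all other classes are empty. By (8),
$$Z_t\le L/\sigma_j+Ck^3\qquad\text{for }t\le\min(a,\tau). \tag{9}$$
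No such time in $\mathcal I$ is special, so (4) gives $\min(a,\tau)\le k^{22}+k^8$.

Suppose $a<\tau$. If $X^s_a>m+h$, then $a=1$, no special state is met, and $\tau\le Ck^3$. Otherwise $W_a\le m/\sigma_s+L/\sigma_j+Ck^3$. Off the axis, $s$ is never served when $x_s=m$, so $x_s\ge m$ from $a$ until $\tau$. By (6), for the next $k^8$ slots of the excursion,
$$Z\le L/\sigma_j+Ck^{11/2}<\theta L/\sigma_j .$$
Thus $x_j<\theta L$, and $x_i\ge\theta L$ is possible only if $\sigma_i>\sigma_j$. In these slots there is at most one swap, and it removes an inversion.

It remains to show that $\tau\le a+CL$. Let $I$ be the set of classes ahead of $i$ in $\omega$, which contains $j$. Suppose no swap occurs. Class $i$ is not served until $W^I=0$. Since $x_i\le CL$, (5) shows that $W^I=0$ within $CL$ slots. From then on, induction and (4) give $x_j\le W^I\le Ck^3<h$, so the default order stays in force. By (4), the excursion ends within $CL$ further slots. If a swap interrupts this argument, we repeat it from that time with $i$ and $j$ exchanged. ∎

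Call a gate *effective* for $(s,\omega)$ if it is a transfer gate with $\sigma_j<\sigma_s$, or a swap gate with $\sigma_j<\sigma_i$. If $(s,\omega)$ has positive rank, then any $2N-1$ consecutive shells contain an effective gate. The next lemma shows that such a gate acts often enough.

**Lemma 5.** *Let $k$ be admissible, let the gate of shell $k$ be effective for $(s,\omega)$, and let $|n-m|\le k^{24}$. From $(ne_s,\omega)$, with probability at least $e^{-Ck}$, an excursion starting within $k^{60}$ slots ends at a rank lower than that of $(s,\omega)$.*

**Proof.** Put $w=\sigma_sW-m$. By Lemma 2(d), when two barriers for $W$ are at distances between $1$ and $k^{25}$, a prescribed one is reached first, and within $k^{55}$ slots, with probability at least $k^{-26}$. We impose this time limit on each passage below. Consider the following successive events.

1. The value $w$ comes within $C$ of $-L$ before any excursion has lasted $k$ slots.
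2. Each of the next $k$ slots has a class $j$ arrival and no departure.
3. The value $w$ stays in $(-3L/2,-L/2)$ for $k^8$ slots.

An excursion needs at least $k$ slots to reach a special state. So by (7), event 1 has probability at least $k^{-26}-Ck^{55}e^{-ck}$, and it leaves $(s,\omega)$ unchanged. Event 2 has conditional probability at least $c^k$. After it, $k\le x_j<2k$, and the excursion in progress began within $L+Ck$ of $me_s$. Event 3 has conditional probability at least $1/2$, by (6).

For a transfer gate, put $\delta=\sigma_s/\sigma_j-\theta$, which lies in $[c,C]$. We continue with these events.

4. The value $w$ rises to $\delta L/2$ before falling to $-2L$.
5. It then rises to $3\delta L$ before falling to $\delta L/4$.
6. It then stays within $\delta L/2$ of $3\delta L$ for $k^8$ slots.

For a swap gate we require instead that $w$ rises to $2L\sigma_s/\sigma_j$ before falling to $-2L$.

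In either case, all these events occur together with $\mathcal E_k$ with probability at least $e^{-Ck}$. By Lemma 4, it suffices to show that they force a launch or a swap.

*Transfer gate.* Suppose there is no launch. Then $Z\le CL$ and $|w|\le CL$, so the state is in the box as long as $x_j\ge k$. Hence $j$ can be served only outside the pocket and the outlet, and only when $s$ and $j$ are the only classes present. In such a state,
$$v-m=w-\delta x_j .$$
During event 3 we have $w<0$, so $j$ is not served when $k\le x_j<L$. By (5), $x_j$ climbs to $L$. During events 3 and 4 we have $w<\delta(L-1)$, so $j$ is not served when $x_j=L-1$. Thus $x_j\ge L-1$ at the end of event 4.

During event 5 we have $w-\delta h\ge h$, so $j$ is not served when $x_j=h$. Thus $x_j\ge h$ at the end of event 5. During event 6 we have $w-\delta x_j\ge h$ whenever $x_j\le2L$, so $j$ is not served at all. By (5), $x_j$ reaches $L+h$, a contradiction.

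*Swap gate.* While $x_s<m$, (9) gives $x_s-m=w-\sigma_sZ\ge-CL$. So every state with $k\le x_j<L$ is loading, and $j$ is not served there. During event 3 we have $x_s<m$, and $x_j$ climbs to $L$. It stays at least $L-1$ until the first time $a$ with $x_s=m$. By (9), this time comes no later than the time $w$ reaches $2L\sigma_s/\sigma_j$.

The state at time $a$ is converting, and $W_a\ge m/\sigma_s+(L-1)/\sigma_j$. While the state is converting, (4) with $I=\{s\}$ gives $x_s\le m+Ck^3<m+h$. The proof of Lemma 4 shows that the excursion ends within $CL$ slots of $a$.

So if there is no swap, the converting region is left within $CL$ slots through a class $j$ departure. Just before that departure, $x_j=h$, $x_s=m$, and only $s,i,j$ are present. By (6),
$$x_i\ge\frac{\sigma_i}{\sigma_j}(L-1-h)-Ck^{11/2}\ge\theta L ,$$
since $\sigma_i>\sigma_j$ and $k$ is large. This state triggers a swap, a contradiction. ∎

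### 2.4 Recovery From an Arbitrary State

Let $G$ consist of the empty states and the axis states of rank zero, and let $\tau_G$ be its hitting time. The next bound does not depend on $\epsilon$.

**Lemma 6.** *From every state, $\;E\sum_{t<\tau_G}|X_t|\le C(1+W_0)^4$.*

**Proof.** Let $B=2N(N^3+1)+1$. We first show that for $k\ge k_0$ and $W_0\le2R_k$,
$$\Pr\{W\text{ reaches }R_{k+B}\text{ before }\tau_G\}\le R_k^{-1/2}. \tag{10}$$
If $\epsilon>R_k^{-1/2}$, this follows from Lemma 2(a). Otherwise all indices in $[k,k+B]$ are admissible.

Choose a plain shell $\ell\in(k,k+2N]$. A *trial* starts when $W$ reaches $m_\ell$. It ends when $W\le m_\ell/2$, when $G$ is hit, or when $W\ge R_{k+B}$. In the last case we say that it *fails*. Since $W$ is a supermartingale until the system empties, a trial that ends at the lower level is followed by another before $\tau_G$ with probability at most $1/2$. So it suffices to show that one trial fails with probability at most $R_k^{-1/2}/2$.

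Start the clock at the beginning of the trial. We discard three events.

- Some $\mathcal E_{k'}$ with $k\le k'\le k+B$ does not hold. This has probability at most $Ce^{-ck^3}$.
- The trial lasts more than $R_k^4/2$ slots. By Lemma 2(b), this has probability at most $1/R_k$.
- In the first $\lceil3m_\ell/\eta\rceil$ slots, at most $2m_\ell$ arrivals join the currently longest queue. This has probability at most $e^{-cm_\ell}$.

Consider a failing trial outside these events. In its first $\lceil3m_\ell/\eta\rceil$ slots, (6) gives $W=m_\ell+o(m_\ell)$, so the state stays in the plain shell. Off the axes the longest queue is not served, and each arrival to it raises $\max_ix_i$. As $\max_i x_i<2m_\ell$, an axis is reached in this period. From then on Lemma 4 applies to every excursion. The rank stays positive and never increases, and fewer than $N^3$ excursions are improving.

For $0\le q\le N^3$, let $t_q$ be the first time that $W\ge R_{\ell+1+2Nq}$. No improving excursion contains any $t_q$, because its workload stays within a constant factor of some $m_{k'}$. Hence some interval $[t_q,t_{q+1}]$ is covered by neutral excursions with a common pair $(s,\omega)$.

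Among the $2N$ shells starting with $\ell+1+2Nq$, some shell $k'$ has a gate that is effective for this pair. Put $m=m_{k'}$ and
$$Q=\{(ne_s,\omega):|n-m|\le k'^{\,24}\}.$$
In the interval, $\sigma_sW$ passes from below $m$ to above $2m$. Neutral excursions are too short to jump over $Q$. So any time in the interval with $\sigma_sW\le m$ is followed by a visit to $Q$ before $\sigma_sW$ reaches $2m$. It follows that some visit to $Q$ has two properties:

1. No axis state of lower rank has been seen earlier in the trial.
2. From this visit, $\sigma_sW$ stays above $m$ until it reaches $2m$.

Now fix $(s,\omega,k')$. By Lemma 5 and the strong Markov property, the expected number of visits to $Q$ with property 1 is at most $(k'^{\,60}+1)e^{Ck}$. By the supermartingale property, each has property 2 with conditional probability at most $Ck'^{\,24}/m$. There are at most $N!(B+1)$ triples, and $m\ge R_k$. The probability of failure is therefore at most $e^{Ck}/R_k$, which proves (10).

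Finally, let $k\ge k_0$ be the least index with $W_0\le R_k$. By Lemma 2(b), slots with $W<R_{k+8B}$ contribute at most $CR_{k+8B}^3\le C(1+W_0)^4$. For $k'\ge k+8B$, eight applications of (10) show that $R_{k'}$ is reached before $\tau_G$ with probability at most $R_{k'-8B}^{-4}$. So slots with $R_{k'}\le W<R_{k'+1}$ contribute at most $CR_{k'-8B}^{-4}R_{k'+1}^3$. These terms have a bounded sum. ∎

We can now prove the main theorem.

**Proof of Theorem 1.** For $z\in G$, let $K(z)$ be the expected sum of $g$ from $z$ until the first return to $G$. By Lemma 3 and the cycle formula for stationary Markov chains,
$$J(\mu)-J_{\rm opt}=\sum_{z\in G}\pi(z)K(z).$$
Lemma 2(c) gives $\pi(z)\le C\epsilon$. Lemma 6 gives $K(z)\le C(1+n)^4$, where $n$ is the number of jobs in $z$.

States with $n<R_{k_0}$ therefore contribute at most $C\epsilon$. By the exponential moment in Lemma 2(a), so do states with $n>\epsilon^{-2}$. Every remaining $z=(ne_s,\omega)$ lies in an admissible shell $k$.

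For such $z$, write $K=K_1+K_2$, where $K_1$ counts the slots before $\min(\tau,\zeta)$. Under $\mu_1$, the default order at rank zero makes no mistakes, so $K_1=0$. Under $\mu_0$, class $s$ is slowest, so $g\le Ct$ in slot $t$, and (7) gives $K_1\le C$.

If $\tau\le\zeta$, the excursion ends in $G$. So $K_2$ receives a contribution only when $\zeta<\tau$.

On $\mathcal E_k$ the excursion is neutral, since its rank cannot fall. It returns to $G$ within $k^{23}$ slots at cost at most $Ck^{46}$, and $\zeta<\tau$ is possible only if $|n-m|\le2k^8$. For those $n$ we have $\zeta\ge k$, so $\Pr\{\zeta<\tau\}\le Ce^{-ck}$ by (7).

The event $\mathcal E_k$ is determined by time $2T$. On its complement, the cost up to that time is at most $CT^2$. By Lemma 6, the conditional expected cost afterward is at most $CT^4$. Summing over shell $k$,
$$\sum_{z}K_2(z)\le Ck^{54}e^{-ck}+CR_{k+1}R_k^{16}e^{-ck^3}.$$
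This is summable in $k$. Hence $\sum_z\pi(z)K_2(z)\le C\epsilon$, which proves both additive bounds. The ratio bounds follow from $J_{\rm opt}\ge c/\epsilon$. ∎

**Summary:** The three lemmas about the gates play the following roles.

1. Lemma 4 shows that a correct arrangement at level $n$ is lost with probability smaller than any power of $1/n$.
2. Lemmas 5 and 6 show that an incorrect arrangement is repaired at polynomial cost, uniformly in the load.
3. The cost of needless tests is summable over all levels, and each level has stationary probability $O(1-\rho)$.

## 3 Lower Bounds on the Suboptimality Gap

We now show that neither order in Theorem 1, nor the number $(N-1)!$, can be improved. A *labeling* of a system is obtained by permuting the pairs $(\lambda_i,\sigma_i)$ among the classes. All labelings have the same $J_{\rm opt}$. Let $\Delta(\mu)$ be the largest value of $J(\mu)-J_{\rm opt}$ over labelings.

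**Theorem 7.** *Assume (1), with distinct service rates.*

*(a) For every finite-memory policy $\mu$ there is $c_\mu>0$, depending only on $\mu,\sigma,\eta$, such that $\Delta(\mu)\ge c_\mu(1-\rho)$.*

*(b) There are $c,\epsilon_0>0$, depending only on $N,\sigma,\eta$, such that every policy with fewer than $(N-1)!$ memory states has $\Delta(\mu)\ge c$ whenever $1-\rho\le\epsilon_0$.*

Both parts allow randomization. Part (b) holds even for a policy designed with knowledge of everything except the labeling.

**Proof.** Given the state and the action, each possible arrival and departure outcome has probability at least some constant $c_0$, under every labeling. The policy's own random choices have the same conditional laws under all labelings.

We first show that a state shared by two labelings leads to a mistake. Suppose the labelings order classes $a$ and $b$ differently. Start from a state that is empty, or that has at most $K$ jobs outside a class $N$ which is slowest in both labelings. Prescribe a departure and no arrival in each slot until no job outside class $N$ remains, for at most $K$ slots. Then prescribe arrivals of $a$ and $b$, with no departures.

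If class $N$ is served in the first stage, this is a mistake under both labelings. Otherwise $a$ and $b$ are eventually both present, with at most class $N$ besides, and the next action is a mistake under at least one. So the two probabilities of a mistake within $K+3$ slots satisfy
$$p+p'\ge c_0^{K+2}. \tag{11}$$

(a) The memory contents at successive empty slots form a finite Markov chain. Its possible transitions are the same for all rates. Each is realized by some fixed finite path, so its probability is bounded below uniformly in $\lambda$ and in the labeling.

Choose a recurrent memory state $\omega$ that is reachable from $\omega_0$. The probability of entering its recurrent class, and its stationary frequency within that class, are both bounded below. In every recurrent class the system is empty a fraction $\epsilon$ of the time. Thus $\pi(0,\omega)\ge c_\mu\epsilon$ under every labeling. By (11) and stationarity, some labeling has mistake probability at least a constant times $\epsilon$. Lemma 3 completes the proof.

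(b) Consider the $(N-1)!$ labelings in which class $N$ is slowest. We may assume that each has gap at most $1$. Let $I=\{1,\dots,N-1\}$. The formula for $g$ gives $E_\pi[W^I;U=N]\le C$, so $E_\pi W^I\le C$ by (2).

Consider the disjoint windows $\{|W-3qd|\le d\}$ for $1\le q\le q_0=\lfloor c_1/\epsilon\rfloor$. If $c_1$ and $\epsilon_0$ are small, Lemma 2(b) and (c) show that each has stationary probability at least $c_2\epsilon$.

Since $\pi(W^I>K)\le C/K$, at most $2C/(Kc_2\epsilon)$ windows give mass more than $c_2\epsilon/2$ to $\{W^I>K\}$. Choose a constant integer $K$ so large that this number is at most $q_0/(2(N-1)!)$. Then, for at least $q_0/2$ values of $q$, every one of our labelings gives mass at least $c_2\epsilon/2$ to the part of window $q$ where $W^I\le K$.

Fix such a $q$, and recall that $d=1/\sigma_N$. The queue vectors in this part of the window are coordinatewise at most
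$$x^q=(K,\dots,K,3q+1),$$
and lie within a bounded distance of it. Each leads to $x^q$ through a bounded number of arrivals without departures. By stationarity, $\pi(X=x^q)\ge c\epsilon$ under each labeling. So each labeling has a memory state $\omega$ with $\pi(x^q,\omega)\ge c\epsilon$.

There are fewer memory states than labelings, so two labelings share such an $\omega$. Apply (11) to $(x^q,\omega)$, with $(N-1)K$ in place of $K$, and sum over $q$. The vectors $x^q$ are distinct. Hence the stationary probabilities of a mistake within $(N-1)K+3$ slots, summed over labelings, total at least $cq_0\epsilon\ge c$. Some labeling therefore has mistake probability at least $c$, and Lemma 3 applies. ∎

We close by showing that an ordinary switching curve cannot replace the gates. For $N=2$, call a static state-feedback policy *monotone* if, whenever it serves class 1 at $x$, it also does so at every $x'$ with $x_1'\ge x_1$ and $x_2'\le x_2$. Strict priorities and weighted longest-queue rules are examples.

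**Proposition 8.** *Assume (1), with $N=2$ and $\sigma_1\ne\sigma_2$. There are $c,\epsilon_0>0$ such that every monotone policy has $\Delta(\mu)\ge c\,J_{\rm opt}$ whenever $1-\rho\le\epsilon_0$.*

**Proof.** Suppose $\Delta(\mu)\le\delta^2/\epsilon$, and put $r=\delta/\epsilon$. By (2), under both labelings the fast queue has mean at most $C(1+\delta^2/\epsilon)$. Markov's inequality and Lemma 2(b) give
$$\pi(x_{\rm fast}\le r<x_{\rm slow})\ge1-C(\delta+\epsilon/\delta)>1-\eta,$$
if first $\delta$ and then $\epsilon_0$ are chosen small.

When class 1 is fast, it is served with probability at least $\eta$. So it is served at some state with $x_1\le r<x_2$. By monotonicity, it is served at every state with $x_2\le r<x_1$. Under the other labeling, class 2 is then served with probability less than $\eta$, contrary to Lemma 2(a). Hence $\Delta(\mu)>\delta^2/\epsilon\ge cJ_{\rm opt}$. ∎

## 4 Conclusion

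We have determined how the suboptimality of a rate-free, non-idling controller depends on its memory, for fixed distinct service rates in $(0,1)$ and arrival rates bounded away from zero. One static state-feedback policy keeps the average queue length within a constant of optimal at every load. A gap that vanishes in heavy traffic requires exactly $(N-1)!$ memory states. It is then of order $1-\rho$, and further finite memory does not improve this order. We have not determined how the best constants depend on $N$ or on the service rates.
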